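# Duality in invariant classes of functions, and a characterization of convexity and the Legendre transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artstein-Avidan and Milman proved that an order-reversing involution on the lower semi-continuous convex functions on $\mathbb R^n$ is the Legendre transform, up to linear terms. We show that convexity can be moved from the hypothesis to the conclusion. Suppose that a class of lower semi-continuous functions on $\mathbb R^n$ contains the constants, separates points, and is stable under suprema, positive multiples, addition of constants and point reflections. If it admits an order-reversing involution, then it is the class of all lower semi-continuous convex functions, and the involution is the Legendre transform up to linear terms. The linear structure can be deduced as well. In particular, let a geodesic metric space be locally uniquely geodesic, non-branching or homogeneous. If its lower semi-continuous convex functions admit an order-reversing involution, then it is a normed space and the involution is a Legendre transform.

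## 1. Introduction

Among the many classes of functions used in analysis, the convex functions stand out for having a duality theory. The purpose of this paper is to show that, under natural invariance assumptions, this property singles them out.

All functions below take values in $\mathbb R\cup\{+\infty\}$ and are *proper*, that is, not identically $+\infty$. Let $\mathrm{Cvx}(\mathbb R^n)$ be the class of lower semi-continuous convex ones, and let
$$(\mathcal Lf)(y)=\sup_x\,(\langle x,y\rangle-f(x))$$
be the Legendre transform. An *order-reversing involution* on a class $\mathcal C$ is a map $T:\mathcal C\to\mathcal C$ such that $TTf=f$, and $f\le g$ implies $Tf\ge Tg$. The main theorem of Artstein-Avidan and Milman [AM1] says that on $\mathrm{Cvx}(\mathbb R^n)$ every such map is $\mathcal L$, up to linear terms. (Their class also contains the constants $\pm\infty$. These are its largest and smallest elements, so $T$ exchanges them, and we leave them out.)

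We obtain the same conclusion without assuming that the functions are convex.

**Theorem 1.** *Let $\mathcal C$ be a class of lower semi-continuous functions on $\mathbb R^n$, $n\ge1$, such that*

1. *the supremum of a non-empty subfamily of $\mathcal C$ belongs to $\mathcal C$ whenever it is proper;*
2. *$0\in\mathcal C$, and $af+b\in\mathcal C$ for all $f\in\mathcal C$, $a>0$, $b\in\mathbb R$;*
3. *if $f\in\mathcal C$ and $p\in\mathbb R^n$, then $x\mapsto f(2p-x)$ belongs to $\mathcal C$;*
4. *$\mathcal C$ separates points.*

*If $\mathcal C$ admits an order-reversing involution $T$, then $\mathcal C=\mathrm{Cvx}(\mathbb R^n)$, and there are a symmetric $B\in \mathrm{GL}_n$, $v_0\in\mathbb R^n$ and $C_0\in\mathbb R$ with*
$$(Tf)(y)=(\mathcal Lf)(By+v_0)+\langle y,v_0\rangle+C_0 .$$

The case $\mathcal C=\mathrm{Cvx}(\mathbb R^n)$ is the theorem of [AM1], which we do not use. Many other classes satisfy (1)–(4), among them the lower semi-continuous quasi-convex, separately convex, rank-one convex and polyconvex functions. None of these has an order-reversing involution, except in the dimensions where it coincides with $\mathrm{Cvx}(\mathbb R^n)$. We show in Section 7 that no hypothesis of Theorem 1 can be omitted.

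Behind Theorem 1 is a statement with no linear structure and no topology in its hypotheses. For a point $x$ of a set $X$, let $D_x$ be the *delta function* equal to $0$ at $x$ and to $+\infty$ elsewhere. Call a class $\mathcal C$ of functions on $X$ *admissible* if it satisfies (2) and contains every $D_x$. A *symmetry* of $\mathcal C$ is a bijection $\varphi$ of $X$ such that $f\in\mathcal C$ if and only if $f\circ\varphi\in\mathcal C$. The class is *homogeneous* if its symmetries act transitively on $X$. All sets and spaces in this paper have at least two points.

**Theorem 2.** *Let $T$ be an order-reversing involution on an admissible homogeneous class $\mathcal C$ of functions on a set $X$. Then there are a real vector space structure on $X$, a non-degenerate symmetric bilinear form $\beta$ and a constant $C$ such that*
$$(Tf)(y)=\sup_{x}\,(\beta(x,y)-f(x))+C .$$
*All the functions $\beta(\cdot,y)+t$ belong to $\mathcal C$, and every member of $\mathcal C$ is a supremum of such functions, hence convex. Every symmetry of $\mathcal C$ is affine.*

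Our third theorem concerns spaces which need not have any symmetry. A *geodesic* in a metric space $X$ is a shortest path $\gamma:[0,1]\to X$ of constant speed. The space is *geodesic* if any two points are joined by one. Let $\mathrm{Cvx}(X)$ be the class of lower semi-continuous functions which are convex along every geodesic. Consider the condition

**(U)** *For every geodesic $\gamma$ and $t\in(0,1)$ there are $r<t<s$ such that $\gamma|_{[r,s]}$, reparametrized, is the only geodesic from $\gamma(r)$ to $\gamma(s)$.*

It holds in locally uniquely geodesic spaces, such as complete Riemannian manifolds and spaces of curvature bounded above. It also holds in non-branching spaces, such as Alexandrov spaces of curvature bounded below, since a second geodesic from $\gamma(r)$ to $\gamma(s)$ with $r>0$ would produce a branching.

**Theorem 3.** *Let $X$ be a geodesic metric space which satisfies (U) or has a transitive isometry group. If $T$ is an order-reversing involution on $\mathrm{Cvx}(X)$, then $X$ can be identified isometrically with a strictly convex normed space $E$ in such a way that*
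$$(Tf)(y)=\sup_{x\in E}\,(\langle By,x\rangle-f(x))+C,$$
*where $C\in\mathbb R$ and $B:E\to E^*$ is a linear bijection with $\langle By,x\rangle=\langle Bx,y\rangle$. Conversely, for all such $E,B,C$ this formula defines an order-reversing involution on $\mathrm{Cvx}(E)$. If $X$ is complete, then $E$ is reflexive and $B$ is an isomorphism.*

Thus the only complete connected Riemannian manifolds with such an involution are the Euclidean spaces. The only Hadamard spaces with one are the Hilbert spaces, because a normed CAT(0) space is an inner product space [BH, II.1.14].

The theorem of [AM1] has been extended in several directions. Iusem, Reem and Svaiter [IRS] carried it over to Banach spaces. Cheng and Luo [CL] showed that the convex functions on a Banach space admit an order anti-automorphism exactly when the space is reflexive and isomorphic to its dual; the reflexivity in Theorem 3 is an instance of their result. Subclasses of convex functions are treated in [AM2] and [AFM], and stability in [FS]. Aubin-Frankowski and Gaubert [AG] study order isomorphisms of general sup-stable classes through their irreducible elements, and recover the anti-isomorphisms from a given one. On curved spaces, conjugates with values on a tangent space or on the cone at infinity are studied in [BHSTV], [Hi], [GLLN] and [BCM]. As far as we know, none of this work deduces convexity, or the linear structure of the space, from the existence of an order-reversing involution.

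In Sections 2 and 3 we show that every duality between admissible classes is given by a kernel. Sections 4 and 5 give two different reasons for the kernel to be bilinear. Section 6 contains consequences, and Section 7 examples.

## 2. First observation: A duality produces extreme functions

A *duality* between classes $\mathcal C$ and $\mathcal D$ is a bijection $T:\mathcal C\to\mathcal D$ such that $f\le g$ if and only if $Tf\ge Tg$. An order-reversing involution is a duality.

Call $h\in\mathcal C$ *extreme* if the only members of $\mathcal C$ below $h$ are the functions $h-t$, $t\ge0$. In an admissible class this property is preserved by the maps $h\mapsto ah+b$, $a>0$, and by symmetries. Extreme functions will take the place of affine ones. The idea of recognizing delta functions by the comparability of their majorants comes from [AM1]; compare also [CL] and [AG].

**Lemma 4.** *Let $\mathcal C$ be admissible and $f\in\mathcal C$. The members of $\mathcal C$ above $f$ are totally ordered if and only if $f=D_x+t$ for some $x,t$. The members below $f$ are totally ordered if and only if $f$ is extreme.*

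*Proof.* Both "if" parts are clear. If $f$ is finite at two points $x\neq x'$, then $D_x+f(x)$ and $D_{x'}+f(x')$ are incomparable majorants.

Suppose the minorants of $f$ are totally ordered, and let $g\le f$. Choose $x$ with $f(x)<\infty$ and put $t=f(x)-g(x)$. For $s\ge0$ the functions $g$ and $f-s$ are comparable. Evaluating at $x$, we get $g\ge f-s$ for $s>t$, and $g\le f-s$ for $0\le s<t$. Together with $g\le f$ this gives $g=f-t$. ∎

**Lemma 5.** *Let $T:\mathcal C\to\mathcal D$ be a duality between admissible classes. Then:*

a. *$T$ maps the functions $D_x+t$ onto the extreme functions of $\mathcal D$, and the extreme functions of $\mathcal C$ onto the functions $D_y+t$.*

b. *Every $f\in\mathcal C$ is the pointwise supremum of its extreme minorants.*

c. *The constants are extreme. Equivalently, a member of $\mathcal C$ which is bounded above is constant.*

*The same holds with $\mathcal C$ and $\mathcal D$ exchanged.*

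*Proof.* Part (a) follows from Lemma 4.

Since $Tf$ is proper, it lies below some $D_y+s$, so $f$ has an extreme minorant. Suppose that $h(x)\le t$, that is $h\le D_x+t$, for every extreme $h\le f$. Applying $T$, we see that every function $D_y+s$ above $Tf$ is above $T(D_x+t)$. Hence $T(D_x+t)\le Tf$, and so $f(x)\le t$. This proves (b).

Let $h$ be an extreme minorant of $0$. Then $2h\le h$, so $2h=h-t$ for some $t$. Since $h$ is finite, it is constant. This proves (c). The last assertion follows by considering $T^{-1}$. ∎

## 3. Second observation: Scaling forces a kernel

Transforms of the form (1) below go back to Moreau [Mo]. Singer [Si] characterized them, on the class of all functions, among the maps which turn infima into suprema, by the rule $T(f+t)=Tf-t$. Here a rule of this kind is not assumed. We derive it from the invariance of the class under scaling.

**Theorem 6.** *Let $T:\mathcal C\to\mathcal D$ be a duality between admissible classes on sets $X$ and $Y$. There are $c:X\times Y\to\mathbb R\cup\{+\infty\}$, points $x_0\in X$, $y_0\in Y$, and constants $a>0$, $C\in\mathbb R$ such that*
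$$(Tf)(y)=\sup_{x:\,f(x)<\infty}\,(c(x,y)-af(x))+C,\tag{1}$$
*and the following hold.*

- *$c(x_0,\cdot)=0$ and $c(\cdot,y_0)=0$.*
- *The maps $x\mapsto c(x,\cdot)$ and $y\mapsto c(\cdot,y)$ are injective.*
- *The extreme functions of $\mathcal C$ are exactly the $c(\cdot,y)+t$, and those of $\mathcal D$ are exactly the $c(x,\cdot)+t$.*

*If $\mathcal C=\mathcal D$ and $T$ is an involution, then $a=1$, $x_0=y_0$ and $c$ is symmetric.*

*Proof.* **Step One.** The functions $D_x+t$ and $D_{x'}+t'$ are comparable exactly when $x=x'$. Two extreme functions are comparable exactly when they differ by a constant. By Lemma 5(a), $T$ therefore induces a bijection between $X$ and the extreme functions of $\mathcal D$ modulo constants. It also induces one between the extreme functions of $\mathcal C$ modulo constants and $Y$.

By Lemma 5(c), there are $y_0\in Y$ and an increasing bijection $\theta$ of $\mathbb R$ such that $T$ maps the constant $t$ to $D_{y_0}-\theta(t)$. Thus $t\le f$ if and only if $(Tf)(y_0)\le-\theta(t)$. Taking $f=D_x+s$, we find that $T(D_x+s)$ has the value $-\theta(s)$ at $y_0$. Hence
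$$T(D_x+s)=k_x-\theta(s),\qquad k_x\text{ extreme},\quad k_x(y_0)=0.\tag{2}$$
The constants of $\mathcal D$ are extreme, so $k_{x_0}=0$ for some $x_0$.

Let $h\in\mathcal C$ be extreme, with $Th=D_y+r$. Comparing $h$ with $D_{x_0}+s$, we see that $h(x_0)\le s$ if and only if $r\ge-\theta(s)$. So $h(x_0)$ is finite and $r=-\theta(h(x_0))$. Hence for every $y$
$$T(h_y+t)=D_y-\theta(t),\qquad h_y\text{ extreme},\quad h_y(x_0)=0.\tag{3}$$
The $h_y$ are distinct, and they are all the extreme functions vanishing at $x_0$. Also $h_{y_0}=0$.

**Step Two.** We show that $\theta$ is affine. Applying $T$ to the relation $h_y+t\le D_x+s$ gives
$$h_y(x)+t\le s\iff k_x(y)+\theta(t)\le\theta(s).$$
So $h_y(x)$ and $k_x(y)$ are both infinite or both finite, and in the second case
$$k_x(y)=\theta(t+h_y(x))-\theta(t)\qquad\text{for all }t.\tag{4}$$

Since $D_{x_0}$ is not constant, Lemma 5(b) provides a non-constant $h_y$. Being extreme, it cannot lie above $0$, so $h_y(x)<0$ for some $x$. For $\lambda>0$ the function $\lambda h_y$ is extreme and vanishes at $x_0$, so it equals some $h_{y'}$. Thus every negative number occurs as a value $h_{y'}(x)$.

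By (4), $\theta(t+r)-\theta(t)$ is independent of $t$ for every $r<0$, and therefore for every real $r$. So $\theta-\theta(0)$ is additive and increasing, and $\theta(t)=at-C$ with $a>0$. We may now put
$$c(x,y)=k_x(y)=a\,h_y(x).$$
This function has the three listed properties.

**Step Three.** By (3), $(Tf)(y)\le-\theta(t)$ if and only if $h_y+t\le f$. The latter says that $c(x,y)-af(x)+C\le-\theta(t)$ whenever $f(x)<\infty$. As $\theta$ is onto, (1) follows.

Finally, let $T$ be an involution. Applying $T$ to (2) with $x=x_0$ gives $D_{x_0}+s=D_{y_0}-\theta(-\theta(s))$. So $x_0=y_0$ and $s=a^2s+(1-a)C$ for all $s$, whence $a=1$. Applying $T$ to (3) and using (2) now gives $h_y=k_y$, which is the symmetry of $c$. ∎

We record two consequences. For $\lambda>0$ the function $\lambda c(x,\cdot)$ is extreme and vanishes at $y_0$, and similarly in the other variable. So there are unique points, denoted $\lambda x$ and $\lambda y$, with
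$$c(\lambda x,\cdot)=\lambda c(x,\cdot),\qquad c(\cdot,\lambda y)=\lambda c(\cdot,y).\tag{5}$$
Also, by extremality and evaluation at $y_0$,
$$c(z,\cdot)\le c(x,\cdot)\ \Longrightarrow\ z=x.\tag{6}$$

## 4. Homogeneous classes, and a proof of Theorems 1 and 2

By (5), the set $X$ is a cone with apex $x_0$. In a homogeneous class every point can serve as the apex, and this makes $X$ a vector space.

**Proposition 7.** *In Theorem 6, assume that $\mathcal C$ is homogeneous. Then $c$ is finite and $V=\{c(x,\cdot):x\in X\}$ is a linear subspace of $\mathbb R^Y$. For the vector space structure which $X$ inherits from $V$, the extreme functions and the symmetries of $\mathcal C$ are affine.*

*Proof.* Every extreme function is finite at $x_0$. Symmetries permute the extreme functions and act transitively, so these functions are finite everywhere.

By (5), every extreme $h\in\mathcal C$ satisfies
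$$h(\lambda x)=(1-\lambda)h(x_0)+\lambda h(x),\qquad x\in X,\ \lambda>0 .$$
Let $p\in X$, and choose a symmetry $\varphi$ with $\varphi(x_0)=p$. Apply this identity to $h\circ\varphi$ at the point $\varphi^{-1}(x)$. The point $z=\varphi(\lambda\varphi^{-1}(x))$, which does not depend on $h$, then satisfies
$$h(z)=(1-\lambda)h(p)+\lambda h(x).$$
Taking $h=c(\cdot,y)$ for all $y$, we see that for any two of its points $V$ contains the ray from the first through the second. The two rays so obtained cover the line through the points. Hence $V$ is an affine subspace, and it contains $c(x_0,\cdot)=0$.

The functions $c(\cdot,y)$ are now linear on $X$ by definition, and they separate points. If $\varphi$ is a symmetry, then each $c(\cdot,y)\circ\varphi$ is extreme, hence affine. So $\varphi$ is affine. ∎

*Proof of Theorem 2.* Take $\beta=c$. It is symmetric by Theorem 6, linear in $x$ by Proposition 7, and non-degenerate because $x\mapsto c(x,\cdot)$ is injective. The formula for $T$ is (1) with $a=1$. The other assertions follow from Lemma 5(b), Theorem 6 and Proposition 7. ∎

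Theorem 1 does not assume that the delta functions belong to the class. The reflections provide them. We state this in a form that also applies to symmetric spaces.

**Lemma 8.** *Suppose that for each $p\in X$ we are given an involution $\sigma_p$ of $X$ whose only fixed point is $p$, and that any two points are exchanged by some $\sigma_p$. Let $\mathcal C$ be a class on $X$ which satisfies conditions (1), (2) and (4) of Theorem 1 and is invariant under all the $\sigma_p$. Then $\mathcal C$ is admissible and homogeneous. If it has a duality onto an admissible class, then $p$ is the midpoint of $x$ and $\sigma_p(x)$ in the structure of Proposition 7, for all $p$ and $x$.*

*Proof.* Homogeneity is clear. Fix $x$, and let $x'\ne x$. Some $f\in\mathcal C$ separates these points. After composing with a $\sigma_p$ which exchanges them, if necessary, we have $f(x)<f(x')$. The functions $a(f-f(x))$, $a>0$, vanish at $x$, and their supremum at $x'$ is $+\infty$. So the supremum of all members of $\mathcal C$ vanishing at $x$ is $D_x$, and $\mathcal C$ is admissible.

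In the presence of a duality, $\sigma_p$ is affine by Proposition 7. It exchanges $x$ and $\sigma_p(x)$, so it fixes their midpoint, which must therefore be $p$. ∎

*Proof of Theorem 1.* Apply Lemma 8 with $\sigma_p(x)=2p-x$. The new vector space structure on $\mathbb R^n$ has the same midpoints as the usual one. Hence each $h=c(\cdot,y)$ satisfies
$$h\Big(\frac{x+x'}2\Big)=\frac{h(x)+h(x')}2$$
for the usual operations.

Since $c$ is bilinear in the new structure, $-h$ is also of the form $c(\cdot,y')$. So both $h$ and $-h$ are lower semi-continuous. A continuous solution of the last equation is affine in the usual sense. As $c$ is symmetric and vanishes when one argument is $o=x_0=y_0$, we get
$$c(x,y)=\langle B(y-o),x-o\rangle\tag{7}$$
with $B$ linear and symmetric. The map $y\mapsto c(\cdot,y)$ is injective, so $B$ is invertible.

Thus the extreme functions of $\mathcal C$ are precisely the affine functions. Lemma 5(b) gives $\mathcal C\subset\mathrm{Cvx}(\mathbb R^n)$. Every member of $\mathrm{Cvx}(\mathbb R^n)$ is a supremum of affine functions, so closure under suprema gives the reverse inclusion. Substituting (7) in formula (1) yields the stated form of $T$, with $v_0=-Bo$ and $C_0=C+\langle Bo,o\rangle$. ∎

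## 5. Geodesic spaces, and a proof of Theorem 3

The class $\mathrm{Cvx}(X)$ is admissible, since a geodesic with equal endpoints is constant. It is also *closed under sums*, meaning that it contains the sum of two of its members whenever this sum is proper. In the absence of symmetries we use this property on the target side. The target may then be a class on any set.

**Theorem 9.** *Let $X$ be a geodesic metric space which satisfies (U) or has a transitive isometry group. Suppose that $\mathrm{Cvx}(X)$ has a duality onto an admissible class $\mathcal D$, on some set $Y$, which is closed under sums. Then $X$ is isometric to a dense convex cone in a normed space, and its geodesics are the line segments. If $X$ is complete, it is a Banach space.*

*Proof.* Let $c$ be the kernel of Theorem 6.

**Step One.** We claim that every geodesic $\gamma$ satisfies
$$c(\gamma(t),\cdot)=(1-t)\,c(\gamma(0),\cdot)+t\,c(\gamma(1),\cdot),\qquad 0<t<1.\tag{8}$$
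The inequality $\le$ holds because each $c(\cdot,y)$ is convex. If the isometry group is transitive, then by Proposition 7 the right side is some $c(z,\cdot)$, and (6) gives equality.

Now assume (U), and let $\gamma$ be non-constant. Let $J=[r,s]$ be an interval as in (U). Every subsegment of $\gamma|_J$ is the only geodesic between its endpoints, since another one could be spliced into $\gamma|_J$. Define
$$u_\pm(\gamma(\tau))=\pm\tau\quad(\tau\in J),\qquad u_\pm=+\infty\ \text{ outside }\gamma(J).$$
These functions are lower semi-continuous. They are convex, because a geodesic with both endpoints in $\gamma(J)$ is an affine reparametrization of a part of $\gamma|_J$.

Fix $p,q\in J$ and put
$$g=\tfrac12\,c(\gamma(p),\cdot)+\tfrac12\,c(\gamma(q),\cdot).$$
Since $g(y_0)=0$, we have $g\in\mathcal D$. Let $c(z,\cdot)+b$ be an extreme minorant of $g$. Evaluate the inequality at $\lambda y$, use (5), divide by $\lambda$ and let $\lambda\to\infty$. This gives $c(z,\cdot)\le g$. In other words,
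$$f(z)\le\tfrac12f(\gamma(p))+\tfrac12f(\gamma(q))$$
for every extreme $f\in\mathrm{Cvx}(X)$. By Lemma 5(b) the same holds for every $f\in\mathrm{Cvx}(X)$. The choices $f=u_\pm$ force $z=\gamma(\frac{p+q}2)$.

So all extreme minorants of $g$ differ from $c(\gamma(\frac{p+q}2),\cdot)$ by constants. Since $g$ is their supremum and $g(y_0)=0$, we conclude that $g=c(\gamma(\frac{p+q}2),\cdot)$.

Fix $y$ and let $\phi(\tau)=c(\gamma(\tau),y)$. This function is convex and lower semi-continuous on $[0,1]$. We have shown that every point of $(0,1)$ has a neighborhood in which
$$\phi\Big(\frac{p+q}2\Big)=\frac{\phi(p)+\phi(q)}2 .$$
If $\phi(\tau)<\infty$, the choice $p,q=\tau\mp\varepsilon$ shows that $\phi$ is finite near $\tau$. If $\phi(\tau)=\infty$, the choice $p=\tau$ shows that $\phi$ is infinite near $\tau$. By connectedness there are two cases.

- If $\phi\equiv\infty$ on $(0,1)$, then (8) at $y$ follows from the inequality $\le$.
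- If $\phi$ is finite on $(0,1)$, then it is continuous and locally affine there, hence affine on $(0,1)$. Convexity and lower semi-continuity extend this to the endpoints, and (8) holds at $y$ again.

**Step Two.** By (5) and (8), the set of functions $c(x,\cdot)$ contains $0$ and is closed under positive multiples and under addition. We transfer these operations to $X$, writing $0$ for $x_0$ and putting $0x=0$. They obey the usual commutative, associative and distributive laws for non-negative scalars. We do not yet know that cancellation holds, since $c$ might take the value $+\infty$.

By (8), the only geodesic from $x$ to $x'$ is $t\mapsto(1-t)x+tx'$. In particular, every bounded piece of the curve $p\mapsto x+pz$, $p\ge0$, is a geodesic up to an affine change of parameter, so this curve is continuous.

**Step Three.** We show that the metric comes from a norm. Hitzelberger and Lytchak [HL] proved that a geodesic space whose points are separated by real-valued affine functions is a convex subset of a normed space. Because of the possible infinite values, we give a direct proof of the variant needed here.

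Fix $x,x',z\in X$, and consider the continuous function
$$F(p,q)=d(x+pz,\;x'+qz),\qquad p,q\ge0 .$$
Let $p,q>0$ and $|\eta|<\min(p,q)$. The point
$$m=\tfrac12(x+x')+\tfrac12(p+q+\eta)z$$
is the midpoint of $x+pz$ and $x'+(q+\eta)z$. It is also the midpoint of $x+(p+\eta)z$ and $x'+qz$. The triangle inequality through $m$ therefore gives
$$2F(p,q)\le F(p,q+\eta)+F(p+\eta,q).$$

Integrate this against a smooth $\psi\ge0$ with compact support in the open quadrant. Divide by $\eta$, and let $\eta\to0$ from each side. We obtain
$$\int F\,(\partial_p\psi+\partial_q\psi)=0 .$$
Every test function is a difference of two non-negative ones, so $(\partial_p+\partial_q)F=0$ as a distribution. By continuity $F(1,1)=F(0,0)$, that is,
$$d(x+z,x'+z)=d(x,x').\tag{9}$$
In particular, cancellation holds. For $0<\lambda<1$, translating by $(1-\lambda)x$ gives
$$d(\lambda x,\lambda x')=d\big(x,(1-\lambda)x+\lambda x'\big)=\lambda\,d(x,x'),\tag{10}$$
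and the equality of the outer terms for $\lambda>1$ follows.

Following Rådström [Ra], let $E$ be the vector space of formal differences $x-x'$, and put $\|x-x'\|=d(x,x')$. By (9) this is well defined and subadditive, and by (10) it is homogeneous. So $X$ is a convex cone spanning the normed space $E$, with the induced metric.

**Step Four.** If $X$ were not dense in $E$, some non-zero continuous linear functional would be non-positive on $X$. Its restriction to $X$ would be a non-constant member of $\mathrm{Cvx}(X)$ which is bounded above, contrary to Lemma 5(c). If $X$ is complete, it is also closed, so $X=E$. ∎

*Proof of Theorem 3.* Apply Theorem 9 with $\mathcal D=\mathrm{Cvx}(X)$, so that $X$ is a dense cone in $E$.

Every $f\in\mathrm{Cvx}(X)$ has a minorant which is continuous and affine on $E$. Indeed, let $f(x)<\infty$. The closure of the epigraph of $f$ in $E\times\mathbb R$ is convex and contains $(x,f(x))$. By lower semi-continuity it misses $(x,f(x)-1)$, and a hyperplane strictly separating it from this point is not vertical.

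So each extreme function is the restriction of a continuous affine function. Conversely, each such restriction $\ell$ is extreme: if $f\le\ell$, then $f-\ell$ is constant by Lemma 5(c).

Hence $By=c(\cdot,y)$ defines a bijection $B:X\to E^*$. Since $c$ is symmetric, so is $B$, and $B$ is additive and positively homogeneous by Step Two. For $y\in X$ choose $y'\in X$ with $By'=-By$. Then $B(y+y')=0$, so $y+y'=0$. Thus $X=E$ and $B$ is linear. The space $E$ is strictly convex because its geodesics are unique, and the formula for $T$ is (1) with $a=1$.

If $E$ is complete, symmetry and the closed graph theorem show that $B$ is bounded, hence an isomorphism. For $\xi\in E^{**}$ we then have $\xi\circ B=Bx$ for some $x$. So $\xi(By)=\langle By,x\rangle$ for all $y$, and $E$ is reflexive.

For the converse, the geodesics of a strictly convex normed space are its segments. Since $B$ is symmetric and onto, the formula maps $\mathrm{Cvx}(E)$ into itself, and it is an involution by the Fenchel–Moreau theorem. ∎

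## 6. Three consequences

As in [AM1], the involution can be weakened to a duality. The two classes may even be different.

**Corollary 10.** *Let $\mathcal C$ on $\mathbb R^n$ and $\mathcal D$ on $\mathbb R^m$ be classes of lower semi-continuous functions satisfying conditions (1)–(4) of Theorem 1, and let $T:\mathcal C\to\mathcal D$ be a duality. Then $m=n$ and $\mathcal C=\mathcal D=\mathrm{Cvx}(\mathbb R^n)$, and there are $a>0$, $B\in\mathrm{GL}_n$, $v_0,v_1\in\mathbb R^n$ and $C_0\in\mathbb R$ with*
$$(Tf)(y)=a\,(\mathcal Lf)(By+v_0)+\langle y,v_1\rangle+C_0 .$$

*Proof.* Apply Lemma 8 and Proposition 7 to both $T$ and $T^{-1}$. In each class the extreme functions are finite, preserve midpoints, and are closed under negation. They are therefore continuous and affine. So $c(x,y)=\langle A(y-y_0),x-x_0\rangle$ for a linear map $A$. Both $A$ and its transpose are injective, so $m=n$ and $A$ is invertible. We conclude as in the proof of Theorem 1. ∎

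The next corollary extends the involutive case of [IRS] and [CL] beyond Banach spaces.

**Corollary 11.** *Let $E$ be a real Hausdorff locally convex space with dual $E'$. The lower semi-continuous convex functions on $E$ admit an order-reversing involution if and only if there is a symmetric linear bijection $B:E\to E'$. The involutions are exactly the maps*
$$(Tf)(y)=\sup_x\,\big(\langle B(y-o),x-o\rangle-f(x)\big)+C,$$
*with $B$ of this kind, $o\in E$ and $C\in\mathbb R$.*

*Proof.* The class satisfies conditions (1)–(4) of Theorem 1 on $E$. The derivation of (7) did not use finite dimension, and it gives an injective symmetric $B:E\to E'$. Every continuous linear functional is extreme, so $B$ is onto. The converse is the Fenchel–Moreau theorem. ∎

On a curved space one might hope to recover duality by changing the notion of convexity, for instance to suprema of scaled and shifted Busemann functions (see [GLLN]). On the spaces below, no invariant change of this kind can succeed.

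**Corollary 12.** *Let $M$ be a Riemannian symmetric space of non-compact type, for example hyperbolic space. Let $\mathcal C$ be an isometry-invariant class on $M$ satisfying conditions (1), (2) and (4) of Theorem 1. Then $\mathcal C$ has no duality onto any admissible class. In particular, it has no order-reversing involution.*

*Proof.* The geodesic symmetries $\sigma_p$ satisfy the hypotheses of Lemma 8, so $\mathcal C$ is admissible. Given a duality, they would be the point reflections of a vector space structure on $M$. The transvections $\sigma_p\sigma_q$ would then be translations, and would commute. But they generate the identity component of the isometry group, which is semisimple and non-trivial [He]. ∎

## 7. Discussion of the hypotheses

We use one standard fact. Let $c$ be a finite symmetric kernel on a set, and let $\mathcal C_c$ be the class of proper suprema of non-empty families of functions $c(\cdot,y)+t$. Then $(Tf)(y)=\sup_x(c(x,y)-f(x))$ is an order-reversing involution on $\mathcal C_c$.

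**Remark 13.** Each of the following classes on $\mathbb R^n$ differs from $\mathrm{Cvx}(\mathbb R^n)$, has an order-reversing involution, and satisfies all the hypotheses of Theorem 1 except the one named.

- *Suprema.* All continuous real functions, with $Tf=-f$.
- *Positive multiples.* The functions $f-\frac12|x|^2$ with $f\in\mathrm{Cvx}(\mathbb R^n)$, with the transported Legendre transform.
- *Addition of constants.* The functions $f^3$ with $f\in\mathrm{Cvx}(\mathbb R^n)$, again with the transported Legendre transform.
- *The zero function.* The functions equal to a constant $b$ on $K$ and to $+\infty$ elsewhere, where $K$ is a non-empty intersection of a non-empty family of closed unit balls. The involution replaces $b$ by $-b$, and $K$ by its ball dual $\bigcap_{x\in K}\bar B(x,1)$ (see [ASW]).
- *Reflections.* The class $\mathcal C_c$ for $c(x,y)=-\sum_ie^{x_i+y_i}$. This is the monotone conjugacy of [Ro, §12] in logarithmic coordinates. The class is translation invariant, so the reflections in Theorem 1 cannot be replaced by translations.
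- *Separation.* The constants, with $Tf=-f$.
- *Lower semi-continuity.* The functions $f\circ A$ with $f\in\mathrm{Cvx}(\mathbb R^n)$, where $A$ is a fixed discontinuous additive bijection of $\mathbb R^n$.

**Remark 14.** Homogeneity cannot be dropped from Theorem 2, even for a class closed under suprema and sums. Fix $0<\varepsilon<1$, and on $\mathbb R^n$ let
$$c(x,y)=\langle x,y\rangle+\varepsilon|x||y| .$$
Since $c(\cdot,\lambda y)=\lambda c(\cdot,y)$ for $\lambda\ge0$, the class $\mathcal C_c$ satisfies condition (2) of Theorem 1. For $x'\neq x$ and $y=x'-x$ we have $c(x',y)>c(x,y)$. By scaling, $D_x=\sup_y(c(\cdot,y)-c(x,y))$, so the class is admissible.

For closure under sums, write
$$c(x,y_1)+c(x,y_2)=\langle x,w\rangle+\rho|x|,\qquad w=y_1+y_2,\quad\rho=\varepsilon(|y_1|+|y_2|)\ge\varepsilon|w| .$$
Given a unit vector $u$, the intermediate value theorem provides $s\in[0,\rho]$ with $\rho-s=\varepsilon|w+su|$. Then $c(\cdot,w+su)$ lies below the sum and agrees with it on the ray through $u$. So the sum belongs to $\mathcal C_c$, and taking suprema shows that $\mathcal C_c$ is closed under sums.

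However, $T$ is not a Legendre transform for any linear structure. Otherwise the functions $TD_x=c(x,\cdot)$ would be closed under negation, up to constants. This is impossible, since for $x\ne0$ they are convex and not affine.

**Remark 15.** In Theorem 3 it matters that geodesics are shortest paths. If convexity is required along all locally shortest paths, the convex functions on the flat cylinder $\mathbb R\times S^1$ depend only on the first variable, and they do have an involution.

Condition (U) and transitivity enter only in Step One of the proof of Theorem 9. We do not know whether Theorem 3 holds for every geodesic metric space. Remark 14 shows that a proof would have to use more about the metric than the fact that $\mathrm{Cvx}(X)$ is admissible and closed under suprema and sums.
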